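# Almost Sure Convergence of Linear TD and Actor-Critic with Arbitrary Moving Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear temporal difference (TD) learning converges almost surely with linearly dependent features, provided the features are fixed. Yet dependence is hardest to rule out when features are learned or computed from a changing policy, and such features move. We determine how fast they may move. Suppose they drift at speed $O(\tau^{-\kappa})$, where $\tau$ is the cumulative learning rate. With uniformly independent features, any $\kappa>0$ is enough for tracking. With arbitrary features there are four thresholds, and all are sharp. The expected update vanishes on average for $\kappa>1/2$ and at the last iterate for $\kappa>3/4$. The values converge to the limiting TD solution for $\kappa>3/2$, and the weights converge for $\kappa>2$. We then remove the nondegeneracy assumption from the discounted form of the Konda–Tsitsiklis actor-critic. With critic and actor learning rates $t^{-a}$ and $t^{-\sigma}$, $a<\sigma$, it is guaranteed to approach stationarity if and only if $\sigma\le(1+a)/2$. The analysis rests on a smoothing estimate for the mean ODE that needs no eigenvalue bound and tolerates unbounded weights.

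## 1 Introduction

Convergence proofs for reinforcement learning with linear function approximation usually require linearly independent features. Wang and Zhang (2026) removed this requirement for linear TD. Their motivating examples include features produced by a neural network (Chung et al., 2019) and the compatible features of actor-critic methods (Sutton et al., 2000; Konda and Tsitsiklis, 2003). In both examples the features change during learning, whereas their theorem holds the features fixed.

The difference matters. For fixed features, the redundant weights lie in a fixed null space and never affect a prediction. For moving features, the null space can rotate and its dimension can change. Weight that has accumulated in a redundant direction can later enter the predictions. Two-timescale stochastic approximation does not cover this situation, because the fast system has no unique equilibrium and its iterates need not be bounded.

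The usual two-timescale conclusion is in fact false here. Take one state with true value $1$, and a unit feature vector that rotates in the plane at speed $\tau^{-1/2}$. The true value is always representable by a unit weight vector, and the rotation becomes infinitely slow relative to learning. We show that the TD estimate converges to $1/3$.

Our contributions are as follows.

1. We find the exact drift rates that unmodified linear TD tolerates (Theorems 7 and 8). The features may depend on the past in any way, and nothing is assumed about their rank or eigenvalues.
2. We prove that a single-trajectory actor-critic with compatible features approaches stationarity almost surely, with no condition on the Fisher matrix, no projection and no regularization (Theorem 9).
3. We show that the learning rate condition in that theorem is necessary. If the timescales are separated further, the actor can stop at a nonstationary policy (Theorem 11).

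The table summarizes the first contribution for the learning rate $t^{-a}$.

| Almost sure guarantee | Drift speed $O(\tau^{-\kappa})$ | Equivalently, drift $O(t^{-\nu})$ per step |
|---|---|---|
| Expected update vanishes on average | iff $\kappa>1/2$ | iff $\nu>(1+a)/2$ |
| Expected update vanishes | iff $\kappa>3/4$ | iff $\nu>(3+a)/4$ |
| Values converge to the limiting TD solution | iff $\kappa>3/2$ | iff $\nu>(3-a)/2$ |
| Weights converge | iff $\kappa>2$ | iff $\nu>2-a$ |

For fixed features, the last row answers the question of Wang and Zhang whether the weights converge to a single point.

## 2 Background

**Notations.** We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms, and $X^*$ for an adjoint. The positive constants $C,c$ may change from line to line. These constants, and those in $O(\cdot)$ and $o(\cdot)$, may depend on the sample path unless stated otherwise. The symbol $\tilde O$ also hides a deterministic power of the logarithm of the time index. For $w\in\mathbb R^d$ we set $\bar w\doteq(w,1)$.

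Consider a Markov reward process with a standard Borel state space, a transition kernel $P$, a bounded reward $r$ and a discount $\gamma\in[0,1)$. The states $S_t$ are adapted to a filtration $\{\mathcal F_t\}$, and $S_{t+1}\sim P(\cdot|S_t)$ given $\mathcal F_t$. With feature maps $x_t:\mathcal S\to\mathbb R^d$ and any $w_0\in\mathbb R^d$, linear TD is

$$w_{t+1}=w_t+\alpha_t\big(r(S_t)+\gamma x_t(S_{t+1})^\top w_t-x_t(S_t)^\top w_t\big)x_t(S_t).\tag{1}$$

**Assumption 1.** $\alpha_t=(t+1)^{-a}$ with $a\in(1/2,1)$.

This assumption is in force throughout. The ODE time is $\tau_t\doteq1+\sum_{k<t}\alpha_k\asymp t^{1-a}$. Note that $\alpha_t\tau_t\asymp t^{1-2a}\to0$.

**Assumption 2.** The chain has a stationary distribution $\mu$, and $\sup_s\|P^n(\cdot|s)-\mu\|_{TV}$ decays geometrically in $n$.

**Assumption 3.** The map $x_t$ is $\mathcal F_t$-measurable, jointly with $s$. For some $\kappa>0$ and a deterministic $C$,

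$$\sup_s\|x_t(s)\|\le C,\qquad \sup_s\|x_{t+1}(s)-x_t(s)\|\le C\alpha_t\tau_t^{-\kappa}.$$

For example, $x_t$ can be a bounded hidden layer that is Lipschitz in its parameters and is trained by any rule with suitably clipped steps.

Let $\eta$ be the law of a stationary transition $(s,s')$. Define $X_t,Z_t:\mathbb R^d\to L_2(\eta)$ by $X_tw=x_t(s)^\top w$ and $Z_tw=(x_t(s)-\gamma x_t(s'))^\top w$, and put $q_t\doteq r$. The mean field of (1) is $A_tw+b_t$, where

$$A_t=-X_t^*Z_t,\qquad b_t=X_t^*q_t,\qquad\|(Z_t-X_t)w\|\le\gamma\|X_tw\|\quad\forall w.\tag{2}$$

The inequality holds because $s$ and $s'$ have the same law. It implies $\langle X_tw,Z_tw\rangle\ge(1-\gamma)\|X_tw\|^2$ and $\|Z_tw\|\le2\|X_tw\|$. Hence $\ker A_t=\ker A_t^\top=\ker X_t$, and $b_t$ lies in the range of $A_t$. So TD fixed points exist and all have the same value, as Wang and Zhang (2026) showed.

We study the value estimate $v_t\doteq X_tw_t$ and the expected update $h_t\doteq A_tw_t+b_t$. The latter is zero exactly when $w_t$ is a TD fixed point for the current features. Three questions guide the paper.

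- (Q1) How large can $w_t$ and $v_t$ become?
- (Q2) For which $\kappa$ do $h_t$, $v_t$ and $w_t$ converge?
- (Q3) Is the resulting critic accurate enough for an actor?

## 3 Growth of the Weights

We work in a setting that covers both (1) and the critic of Section 6.

An $\mathcal F_{t+1}$-measurable sequence of matrices $N_t$ is *centered* if it almost surely agrees, for all large $t$, with an $\mathcal F_{t+1}$-measurable sequence $\tilde N_t$ such that

$$\|\tilde N_t\|=\tilde O(1),\qquad\|\mathbb E[\tilde N_t|\mathcal F_{t-\ell_t}]\|=\tilde O(t^{-1/2}),\qquad\ell_t\doteq\lceil\log^2(t+2)\rceil,$$

with deterministic constants.

An $\mathcal F_t$-measurable finite-dimensional sequence $G_t$ has *order* $t^\lambda$, for a deterministic $\lambda$, if almost surely $\|G_t\|=\tilde O(t^\lambda)$ and $\|G_{t+1}-G_t\|=\tilde O(t^{\lambda-1/2})$. Orders multiply under products.

**Lemma 1.** *Let $N_t$ be centered, and let $G_t$ be linear maps of order $t^\lambda$. Almost surely, uniformly in $m<n\le2m$,*

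$$\Big\|\sum_{t=m}^{n-1}G_t(N_t)\Big\|=\tilde O(m^\lambda)\sqrt{n-m}.$$

*In particular, $\sum_tG_t(N_t)$ converges almost surely if $\lambda<-1/2$.*

The proof is in Appendix A.1.

We call an adapted recursion *TD-like* if it has the form

$$w_{t+1}=w_t+\alpha_t(h_t+\xi_t),\qquad h_t=A_tw_t+b_t,\qquad\xi_t=N_t\bar w_t,\tag{3}$$

where $N_t$ is centered and (2) holds with uniformly bounded $X_t$ and $q_t$. The Hilbert space in (2) may depend on $t$. With $v_t=X_tw_t$, such a recursion satisfies

$$\begin{gathered}2\langle w_t,h_t\rangle\le C-(1-\gamma)\|v_t\|^2,\qquad\|h_t\|\le C(1+\|v_t\|),\\ \|w_{t+1}-w_t\|=\tilde O(\alpha_t)(1+\|w_t\|).\end{gathered}\tag{4}$$

**Lemma 2.** *Let Assumptions 1–3 hold. Then (1) is TD-like.*

The proof is in Appendix A.2. The next lemma takes the place of the usual boundedness of the iterates.

**Lemma 3.** *A TD-like recursion satisfies $\|w_t\|=O(\sqrt{\tau_t})$ almost surely. Moreover, there is $\delta>0$ such that almost surely*

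$$\Big\|\sum_{t=m}^{n-1}\alpha_t\xi_t\Big\|\le C\tau_m^{-\delta}\sqrt{\tau_n-\tau_m}\qquad\text{for all }m<n.\tag{5}$$

The proof is in Appendix A.3.

Although the weights can diverge, the values are bounded on average. We need this fact for two kinds of averages. A gain sequence is *admissible* if $g_t=\alpha_t$, or if

$$g_t=\min\Big\{(t+1)^{-\nu},\ \frac{(t+1)^{-\sigma}}{\|w_t\|}\Big\},\qquad a<\sigma\le\nu\le1,\tag{6}$$

with $\sigma\le(1+a)/2$. Put $\bar g_t\doteq\alpha_t$ in the first case and $\bar g_t\doteq(t+1)^{-\max\{\nu,\,\sigma+(1-a)/2\}}$ in the second.

**Lemma 4.** *For a TD-like recursion and an admissible gain, the following hold almost surely.*

1. *$\sum_tg_t=\infty$, and $g_t\bar w_t$ has order $\bar g_t\sqrt{\tau_t}$.*
2. *If $M_t$ is centered and $G_t$ has order $\bar g_t\tau_t$, then $\sum_{k<t}G_k(M_k)=o(\sum_{k<t}g_k)$.*
3. *$\sum_{k<t}g_k\|v_k\|^2=O(\sum_{k<t}g_k)$.*

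The proof is in Appendix A.4.

## 4 ODE Solutions

### 4.1 Frozen Features

No exponential decay rate for the mean ODE holds uniformly over arbitrary features. A polynomial rate does.

**Lemma 5.** *Let $A=-X^*Z$ satisfy (2). Then $\|e^{uA}\|\le1$ for $u\ge0$. For $i,k\in\{0,1\}$ and $j\in\{0,1,2\}$,*

$$\|X^iA^je^{uA}(X^*)^k\|\le C(1+u)^{-j-(i+k)/2},\tag{7}$$

*where $C$ depends only on $\gamma$ and an upper bound on $\|X\|$.*

*Proof.* We have $\frac{d}{du}\|e^{uA}w\|^2\le-2(1-\gamma)\|Xe^{uA}w\|^2$. Thus $\|e^{uA}\|\le1$ and

$$\int_0^\infty\|Xe^{uA}w\|^2du\le\frac{\|w\|^2}{2(1-\gamma)}.$$

The same holds for $A^\top$, which has the same quadratic form. For every $u'\in[0,u]$,

$$\langle w',Ae^{uA}w\rangle=-\langle Xe^{(u-u')A^\top}w',\,Ze^{u'A}w\rangle.$$

Integrating over $u'$ and applying Cauchy–Schwarz gives $\|Ae^{uA}\|\le1/((1-\gamma)u)$. Next,

$$(1-\gamma)\|Xe^{uA}w\|^2\le-\langle e^{uA}w,Ae^{uA}w\rangle\le\frac{\|w\|^2}{(1-\gamma)u}.$$

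The same argument for $A^\top$ bounds $\|e^{uA}X^*\|$. These three operators are also bounded for $u\le1$. The remaining cases follow by splitting $e^{uA}$ into at most four equal factors. ∎

### 4.2 Tracking on Average

We say that a TD-like recursion *freezes* if the following holds almost surely for each $T$. As $m\to\infty$, uniformly over $n\ge m$ with $\tau_n-\tau_m\le T$,

$$(\|A_n-A_m\|+\|b_n-b_m\|)(1+\|w_n\|)=o(1)\Big(1+\max_{m\le k\le n}\|h_k\|\Big).\tag{8}$$

The factor $1+\|w_n\|$ distinguishes this condition from ordinary timescale separation.

**Lemma 6.** *If a TD-like recursion freezes and $g_t$ is admissible, then $\sum_{k<t}g_k\|h_k\|=o(\sum_{k<t}g_k)$ almost surely.*

*Proof.* Fix $K,T\ge1$. We cover $\{t:\|v_t\|\le K\}$ by disjoint windows. Take the first uncovered index $m$ in this set, form the window $W=\{n\ge m:u_n\doteq\tau_n-\tau_m\le T\}$, and repeat.

Within a window,

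$$h_n=h_m+A_m(w_n-w_m)+(A_n-A_m)w_n+b_n-b_m.$$

By (5) and (8), this becomes

$$h_n=h_m+A_m\sum_{k=m}^{n-1}\alpha_kh_k+o(1)\Big(1+\max_{m\le k\le n}\|h_k\|\Big).$$

For large $m$, Gronwall's inequality bounds the maximum by a constant depending on $K$ and $T$. A second application gives $h_n=e^{u_nA_m}h_m+o(1)$.

Now $h_m=X_m^*(q_m-Z_mw_m)$ and $\|q_m-Z_mw_m\|\le CK$. Hence (7) and (5) give, in all sufficiently late windows,

$$\|h_n\|\le C_K(1+u_n)^{-1/2},\qquad\|w_n-w_m\|\le C_K(1+u_n)^{1/2},$$

where $C_K$ does not depend on $T$.

Put $e_t\doteq g_t/\alpha_t\le1$. By the form of the gain, both $e_n/e_m$ and $e_m/e_n$ are at most $(1+o(1))(1+\|w_n-w_m\|)$. It follows that

$$\sum_{n\in W}g_n\ge c_Ke_m\sqrt T,\qquad g_n\|h_n\|\le C_Ke_m\alpha_n.$$

The indices with $u_n\le T^{1/3}$ therefore contribute at most $C_Ke_mT^{1/3}$ to $\sum_Wg_n\|h_n\|$. The other indices have $\|h_n\|\le C_KT^{-1/6}$. Thus

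$$\sum_{n\in W}g_n\|h_n\|\le C_KT^{-1/6}\sum_{n\in W}g_n.$$

The finitely many early windows, and a final incomplete window, contribute $O(1)$. Outside the windows we have $\|v_t\|>K$, so $\|h_t\|\le C\|v_t\|^2/K$. Lemma 4 now yields

$$\limsup_{t\to\infty}\frac{\sum_{k<t}g_k\|h_k\|}{\sum_{k<t}g_k}\le C_KT^{-1/6}+\frac CK.$$

Let $T\to\infty$ and then $K\to\infty$. ∎

## 5 Convergence of Linear TD

If $\kappa>1$, the features have a possibly random limit $x_\infty$, and $\sup_s\|x_t(s)-x_\infty(s)\|=O(\tau_t^{1-\kappa})$. In that case $w_*$ denotes any TD fixed point of $x_\infty$. The next two theorems complete the answers to (Q1) and (Q2).

**Theorem 7.** *Let Assumptions 1–3 hold. The iterates of (1) satisfy the following almost surely.*

1. *If $\kappa>1/2$, then $\tau_t^{-1}\sum_{k<t}\alpha_k\|h_k\|\to0$.*
2. *If $\kappa>3/4$, then $h_t\to0$.*
3. *If $\kappa>3/2$, then $x_t(s)^\top w_t\to x_\infty(s)^\top w_*$ uniformly on a set of $\mu$-measure one.*
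4. *If $\kappa>2$, then $w_t$ converges to a TD fixed point of $x_\infty$.*

*In addition, if $0<\kappa<3/2$, then*

$$\|v_t\|=O\big(\tau_t^{1/2-\kappa/3}\big),\qquad\|h_t\|=O\big(\tau_t^{1/2-2\kappa/3}\big)+o(1).\tag{9}$$

### 5.1 The Expected Update

*Proof of part 1.* By Lemma 3, the left side of (8) is $O(\tau_m^{1/2-\kappa})$. Apply Lemma 6 with $g_t=\alpha_t$. ∎

The other parts need windows of growing length. Let $w(\tau)$ be the linear interpolation with $w(\tau_t)=w_t$. On $[\tau_t,\tau_{t+1})$, set $X(\tau)=X_t$, $Z(\tau)=Z_t$ and $\xi(\tau)=\xi_t+A_t(w_t-w(\tau))$. Then $\dot w=X^*(r-Zw)+\xi$. After decreasing $\delta$,

$$\Big\|\int_\tau^{\tau+u}\xi\Big\|\le C\tau^{-\delta}\sqrt{1+u}\qquad(\tau\ge1,\ u\ge0).\tag{10}$$

Indeed, (5) handles $\xi_t$ over whole steps, and each of the two partial steps contributes $\tilde O(\alpha_t\sqrt{\tau_t})$. The interpolation error is $\tilde O(\alpha_t\sqrt{\tau_t})=O(\tau_t^{-1/2-\delta})$ pointwise. Its integral satisfies (10) by Cauchy–Schwarz.

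Let $\bar X,\bar Z,\bar A,\bar b$ correspond to some frozen feature map. Variation of constants on $[T-L,T]$ gives

$$w(T)=e^{L\bar A}w(T-L)+\int_0^Le^{u\bar A}\Big[\bar X^*r+\bar X^*(\bar Z-Z)w+(X-\bar X)^*(r-Zw)+\xi\Big](T-u)\,du.\tag{11}$$

There are two drift terms in (11). The first contains the possibly large weight, but it begins with $\bar X^*$, which gains a half power in (7). The second lacks this factor, but it contains only the value.

We will multiply (11) by $\bar X$ or $\bar A$. The corresponding kernels $K(u)=\bar Xe^{u\bar A}$ and $K(u)=\bar Ae^{u\bar A}$ satisfy $\|K(u)\|\le C(1+u)^{-1/2}$ and $\|K'(u)\|\le C(1+u)^{-3/2}$. By (10) and integration by parts, the noise contributes $O((T-L)^{-\delta}\log(2+L))$. This is $o(1)$ whenever $T-L\ge cT$.

*Proof of (9) and part 2.* Let $0<\kappa<3/2$, and freeze the features at time $T$. Put

$$\varepsilon\doteq T^{-\kappa},\qquad L\doteq c_0\varepsilon^{-2/3},\qquad V(T)\doteq1+\sup_{\tau\le T}\|X(\tau)w(\tau)\|.$$

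For large $T$ we have $1\le L\le T/2$. At time $T-u$ with $u\le L$, both $\|X-\bar X\|$ and $\|Z-\bar Z\|$ are at most $C\varepsilon(1+u)$. Multiplying (11) by $\bar X$ and using (7) and Lemma 3, we obtain

$$\|\bar Xw(T)\|\le C\Big(\sqrt{T/L}+\log(1+L)+\varepsilon L\sqrt T+\varepsilon L^{3/2}V(T)\Big)+o(1),$$

with $C$ independent of $c_0$. Choose $c_0$ so that $Cc_0^{3/2}\le1/2$. Taking the supremum over times up to $T$ gives $V(T)\le CT^{1/2-\kappa/3}+V(T)/2$. This proves the first bound in (9).

Next multiply (11) by $\bar A$ and add $\bar b$. Since $\bar b+\bar A\int_0^Le^{u\bar A}\bar b\,du=e^{L\bar A}\bar X^*r$, we obtain

$$\|\bar Aw(T)+\bar b\|\le C\Big(\sqrt T/L+L^{-1/2}+\varepsilon\sqrt{LT}+\varepsilon LV(T)\Big)+o(1).$$

Each of the four terms is $O(T^{1/2-2\kappa/3})$. Taking $T=\tau_t$ proves the second bound. Part 2 follows by applying it with $\min\{\kappa,1\}$. ∎

### 5.2 Value and Weight Convergence

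*Proof of part 3.* Freeze the features at $x_\infty$. Then (11) holds with $w(T)$ and $w(T-L)$ shifted by $-w_*$ and with the term $\bar X^*r$ deleted. Take $T-L=c_0T$ for a fixed $c_0\in(0,1/2)$. On this window, $\|X-\bar X\|+\|Z-\bar Z\|\le C_{c_0}T^{1-\kappa}$. Therefore

$$\|\bar X(w(T)-w_*)\|\le C\sqrt{c_0}+C_{c_0}T^{3/2-\kappa}\big(\log T+V(T)\big)+o(1),$$

with $C$ independent of $c_0$. The preceding proof, applied with exponents just below $3/2$, shows that $V(T)$ grows more slowly than any power of $T$. Letting $T\to\infty$ and then $c_0\to0$ gives $\bar X(w_t-w_*)\to0$.

Let $\Pi$ be the orthogonal projection onto $\ker\bar X$. Then $(I-\Pi)(w_t-w_*)\to0$. The set $\{s:\Pi x_\infty(s)=0\}$ has $\mu$-measure one, and on this set

$$|x_t(s)^\top w_t-x_\infty(s)^\top w_*|\le C\tau_t^{3/2-\kappa}+C\|(I-\Pi)(w_t-w_*)\|\to0.\qquad∎$$

*Proof of part 4.* By part 3, $(I-\Pi)w_t$ converges and $v_t$ is bounded. Since $\Pi X_t^*=\Pi(X_t-\bar X)^*$, we have $\|\Pi h_t\|=O(\tau_t^{1-\kappa})$. Thus $\sum_t\alpha_t\|\Pi h_t\|<\infty$, and $w_t-\Pi\sum_{k<t}\alpha_k\xi_k$ converges.

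It remains to show that $\sum_k\alpha_k\xi_k$ converges. Suppose $\|w_t\|=O(t^\lambda)$ almost surely for some $\lambda\ge0$. Then $\alpha_t\bar w_t$ has order $t^{\lambda-a}$. By Lemma 1, the partial sums of the series within $[m,2m]$ are $\tilde O(m^{\lambda+1/2-a})$. So we may replace $\lambda$ by $\max\{0,\lambda-(a-1/2)/2\}$.

Starting from Lemma 3, we reach $\lambda=0$ in finitely many steps. Lemma 1 then shows that the series converges. The limit of $w_t$ lies in $w_*+\ker\bar X$, which is the set of TD fixed points. ∎

**Remark.** For fixed features, weight convergence is elementary and also holds under the assumptions of Wang and Zhang (2026). They prove that $w_t$ is bounded and that $(I-\Pi)(w_t-w_*)\to0$. In their setting $\Pi h_t=0$, so only the series $\sum_t\alpha_t\xi_t$ remains. Their Poisson equation splits it into a martingale with square-summable increments, a telescoping sum and an absolutely summable remainder. All three converge almost surely on bounded paths.

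### 5.3 Sharpness

**Theorem 8.** *For every $a\in(1/2,1)$ and $\gamma\in[0,1)$, each of the four conclusions of Theorem 7 can fail when $\kappa$ equals its threshold, and hence for every smaller $\kappa$. For every $\kappa\in(0,3/2)$, both powers of $\tau_t$ in (9) can be attained along a subsequence. The examples have one state and at most two features.*

*Proof.* Take one state, $r=1$, $\gamma=0$ and $w_0=0$. Then

$$w_{t+1}=w_t+\alpha_t(1-v_t)x_t,\qquad v_t=x_t^\top w_t.$$

For any other $\gamma$, the reward $\sqrt{1-\gamma}$ and the features $x_t/\sqrt{1-\gamma}$ give the same weights. We use the elementary fact that $z_{t+1}=z_t+\lambda_t(z-z_t+o(1))$ implies $z_t\to z$ when $0<\lambda_t\to0$ and $\sum\lambda_t=\infty$. Note that $\sum\alpha_t/\tau_t=\infty$.

*Rotation, $\kappa=1/2$.* Let $x_t=(\cos\varphi_t,\sin\varphi_t)$ with $\varphi_{t+1}-\varphi_t=\omega_t\doteq\alpha_t/\sqrt{\tau_t}$. Define $p_t$ by $p_t\sqrt{\tau_t}=(\sin\varphi_t,-\cos\varphi_t)\cdot w_t$, and write $v_t^+\doteq v_t+\alpha_t(1-v_t)$. Then

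$$v_{t+1}=v_t^+\cos\omega_t-p_t\sqrt{\tau_t}\sin\omega_t,\qquad p_{t+1}\sqrt{\tau_{t+1}}=p_t\sqrt{\tau_t}\cos\omega_t+v_t^+\sin\omega_t.$$

By Lemma 3, $p_t=O(1)$ and $v_t=O(\sqrt{\tau_t})$. The first identity thus reads

$$v_{t+1}=v_t+\alpha_t(1-v_t-p_t+o(1)),$$

so $v_t$ is bounded. The second then reads

$$p_{t+1}=p_t+(\alpha_t/\tau_t)(v_t-p_t/2+o(1)).$$

Adding the two recursions shows that $v_t+p_t\to1$. Substituting this into the second gives $p_t\to2/3$. Hence $v_t\to1/3$ and $\|h_t\|\to2/3$.

*Bursts, $0<\kappa<3/2$.* Put $T_j=8^j$ and $L_j=T_j^{2\kappa/3}/2$. Let $x_t=f(\tau_t)$, where

$$f(\tau)=\tfrac12\tau^{-1/2}+\tfrac12\sum_{j\ge1}T_j^{-\kappa}\max\{0,\,L_j-|\tau-T_j|\}.$$

Then $0<f\le3/4$ and $|f'(\tau)|\le C\tau^{-\kappa}$ almost everywhere. Let $n$ be the first index with $\tau_n\ge T_j$. Over the indices $k<n$ with $\tau_k\ge T_j/2$, we have $\sum\alpha_kx_k^2\le C$ and $\sum\alpha_kx_k\ge c\sqrt{T_j}$. Hence

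$$w_n=\sum_{k<n}\alpha_kx_k\prod_{k<i<n}(1-\alpha_ix_i^2)\ge c\sqrt{T_j}.$$

For large $j$ we have $x_n\ge cT_j^{-\kappa/3}$. So $v_n\ge cT_j^{1/2-\kappa/3}$ and $|h_n|=x_n(v_n-1)\ge cT_j^{1/2-2\kappa/3}$. At $\kappa=3/4$ this shows $h_t\not\to0$.

*A wrong limit, $\kappa=3/2$.* Let $x_t=\tau_t^{-1/2}$. Then $v_t$ is bounded, and $v_{t+1}=v_t+(\alpha_t/\tau_t)(1-\frac32v_t+o(1))$. So $v_t\to2/3$. The TD value of $x_\infty=0$ is $0$, and the TD value of each $x_t$ is $1$.

*Diverging weights, $\kappa=2$.* Let $x_t=1/\tau_t$. Lemma 3 gives $v_t\to0$. Hence $w_{t+1}-w_t\sim\alpha_t/\tau_t$ and $w_t\to\infty$. ∎

The burst example also shows that convergence of the features does not keep the values bounded.

## 6 Actor-Critic with Compatible Features

We turn to (Q3). Consider a Markov decision process with standard Borel state and action spaces, a bounded reward $r$, a kernel $P$ and an initial distribution $p_0$. We write $y$ for a state-action pair. For a finite-dimensional parameter $\theta$, let $\pi_\theta(y)>0$ be the density of the action given the state. The critic uses the features $x_\theta\doteq(\psi_\theta,\phi_\theta)$. Here $\psi_\theta\doteq\nabla_\theta\log\pi_\theta$ are the compatible features, and $\phi_\theta$ are any additional features, possibly none.

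**Assumption 4.** $x_\theta(y)$ is measurable, bounded, and Lipschitz in $\theta$ uniformly in $y$.

This covers softmax policies whose logits have bounded first and second derivatives. The Fisher matrix may be singular, may change rank, and may have nonzero eigenvalues that tend to zero.

Let $J(\theta)$ be $1-\gamma$ times the expected discounted return from $p_0$. Let $q_\theta$ be the action-value function and $\eta_\theta$ the normalized discounted occupancy measure. The policy gradient theorem (Sutton et al., 2000) states that $\nabla J(\theta)=\mathbb E_{\eta_\theta}[\psi_\theta q_\theta]$.

We sample one trajectory with restarts, as in Konda (2002). Given the pair $Y_t$, draw an independent $I_{t+1}\sim\mathrm{Bernoulli}(\gamma)$. Draw the next state from $P(\cdot|Y_t)$ if $I_{t+1}=1$, and from $p_0$ otherwise. Draw the next action from $\pi_{\theta_t}$. With $x_t\doteq x_{\theta_t}$ and $I_0=0$, the TD(1) critic and the actor are

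$$\begin{aligned}z_t&=I_tz_{t-1}+x_t(Y_t),\\ w_{t+1}&=w_t+\alpha_t\big(r(Y_t)+I_{t+1}x_t(Y_{t+1})^\top w_t-x_t(Y_t)^\top w_t\big)z_t,\\ \theta_{t+1}&=\theta_t+g_t\,\psi_{\theta_t}(Y_t)\,x_t(Y_t)^\top w_t.\end{aligned}\tag{12}$$

The gain $g_t$ is given by (6). It is the learning rate $\beta_t\doteq(t+1)^{-\nu}$ with a cap. For $\sigma=\nu$ we have $g_t=\beta_t/\max\{1,\|w_t\|\}$. Then (12) is the discounted form of the algorithm of Konda and Tsitsiklis (2003), including their normalization by the size of the critic. For $\sigma<\nu$, the normalization weakens over time.

**Theorem 9.** *Let Assumptions 1 and 4 hold, with $a<\sigma\le\nu\le1$ and $\sigma\le(1+a)/2$. The iterates of (12) satisfy the following almost surely.*

1. *We have $\sum_tg_t=\infty$ and*
$$\frac{\sum_{k<t}g_k\|\nabla J(\theta_k)\|^2}{\sum_{k<t}g_k}\to0.$$
*In particular, $\liminf_t\|\nabla J(\theta_t)\|=0$.*
2. *If $\nu>\sigma+(1-a)/2$, then $g_t=\beta_t$ for all large $t$.*
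3. *If in addition $\nu>(2+a)/3$, then $J(\theta_t)$ converges and $\nabla J(\theta_t)\to0$.*

For example, $a=0.6$, $\sigma=0.65$ and $\nu=0.9$ satisfy the conditions of all three parts.

Define $A(\theta)\doteq-\mathbb E_{\eta_\theta}[x_\theta x_\theta^\top]$ and $b(\theta)\doteq\mathbb E_{\eta_\theta}[x_\theta q_\theta]$. Let $D$ select the coordinates that correspond to $\psi_\theta$.

**Lemma 10.** *Let Assumptions 1 and 4 hold. Then $A(\theta)$, $b(\theta)$ and $\nabla J(\theta)$ are bounded and Lipschitz. The critic in (12) is TD-like, with $A_t=A(\theta_t)$ and $b_t=b(\theta_t)$. For a centered sequence $M_t$,*

$$\theta_{t+1}=\theta_t+g_t\big(\nabla J(\theta_t)-Dh_t+M_tw_t\big).\tag{13}$$

The proof is in Appendix B.1. By (13), the bias of the actor is a block of the critic's expected update. So we do not need the critic's weights or values to converge.

*Proof of Theorem 9.* We first show that the critic freezes. Fix $T$, and let $m\le k\le n$ with $\tau_n-\tau_m\le T$. By (5) and Gronwall's inequality, $1+\|w_n\|\le C_T(1+\|w_k\|)$. Also $g_k(1+\|w_k\|)\le2(k+1)^{-\sigma}=o(\alpha_k)$. Therefore

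$$(1+\|w_n\|)\sum_{k=m}^{n-1}g_k\|\nabla J(\theta_k)-Dh_k\|=o(1)\Big(1+\max_{m\le k\le n}\|h_k\|\Big).$$

Since $\bar g_k\sqrt{\tau_k}=O(\alpha_k)$, the sequence $g_kw_k$ has order $\alpha_k$. Since $n-m=O(1/\alpha_m)$, Lemma 1 gives

$$(1+\|w_n\|)\Big\|\sum_{k=m}^{n-1}g_kM_kw_k\Big\|=\tilde O(\sqrt{\tau_m\alpha_m})=o(1).$$

These two estimates bound $(1+\|w_n\|)\|\theta_n-\theta_m\|$. Lipschitz continuity of $A$ and $b$ now gives (8).

By (13) and the smoothness of $J$,

$$J(\theta_{t+1})-J(\theta_t)\ge g_t\Big(\|\nabla J(\theta_t)\|^2-C\|h_t\|+\langle\nabla J(\theta_t),M_tw_t\rangle-Cg_t\|w_t\|^2\Big).$$

We sum this inequality over time. The left side stays bounded, and each error term sums to $o(\sum g_k)$:

- For $\|h_t\|$, this is Lemma 6.
- For the noise, $\|\theta_{t+1}-\theta_t\|\le C(t+1)^{-\sigma}$ shows that $\nabla J(\theta_t)$ has order $1$. So parts 1 and 2 of Lemma 4 apply.
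- For the last term, $g_t\|w_t\|^2=O(t^{-\sigma}\sqrt{\tau_t})\to0$.

This proves part 1. Part 2 follows from $\|w_t\|=O(t^{(1-a)/2})$.

For part 3, we cancel the bias by a change of variables. Put $\varepsilon_t\doteq\beta_t/\alpha_t$ and $\vartheta_t\doteq\theta_t+\varepsilon_tDw_t$. Then $\|\vartheta_t-\theta_t\|=O(\varepsilon_t\sqrt{\tau_t})\to0$. For large $t$, equations (3) and (13) give

$$\vartheta_{t+1}=\vartheta_t+\beta_t\big(\nabla J(\vartheta_t)+\rho_t+\zeta_t\big),\qquad\zeta_t\doteq M_tw_t+D\xi_t,$$

where

$$\rho_t\doteq\nabla J(\theta_t)-\nabla J(\vartheta_t)+\beta_t^{-1}(\varepsilon_{t+1}-\varepsilon_t)Dw_{t+1}=O\big(\varepsilon_t\sqrt{\tau_t}+\tau_t^{-1/2}\big).$$

The condition $\nu>(2+a)/3$ implies $\sum\beta_t\|\rho_t\|^2<\infty$.

We also have $\beta_t\sqrt{\tau_t}=O(t^{-\sigma})$ with $\sigma>1/2$. So the increments of $\vartheta_t$ are $\tilde O(t^{-\sigma})$, hence square summable, and $\nabla J(\vartheta_t)$ has order $1$. By Lemma 1, both $\sum\beta_t\zeta_t$ and $\sum\beta_t\langle\nabla J(\vartheta_t),\zeta_t\rangle$ converge.

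Smoothness now shows that $J(\vartheta_{t+1})-J(\vartheta_t)$ is at least $\frac12\beta_t\|\nabla J(\vartheta_t)\|^2$ plus the general term of a convergent series. Since $J$ is bounded, $J(\vartheta_t)$ converges and $\sum\beta_t\|\nabla J(\vartheta_t)\|^2<\infty$.

Finally, let $n$ be the first index with $\sum_{k=m}^{n-1}\beta_k\ge1$. Cauchy–Schwarz and the convergent series above give $\max_{m\le k\le n}\|\vartheta_k-\vartheta_m\|\to0$ as $m\to\infty$. Hence

$$\|\nabla J(\vartheta_m)\|^2\le\sum_{k\ge m}\beta_k\|\nabla J(\vartheta_k)\|^2+o(1)\to0.$$

Both conclusions transfer from $\vartheta_t$ to $\theta_t$. ∎

With uniformly independent features, the classical theory allows any $\sigma=\nu\in(a,1]$. With arbitrary features, the upper half of this range is lost.

**Theorem 11.** *Let Assumption 1 hold, let $(1+a)/2<\sigma\le\nu\le1$, and let $\epsilon>0$. There is a problem satisfying Assumption 4, with two states, two actions, a scalar $\theta$ and one additional feature, with the following properties. The objective has $J'>0$ everywhere and $\sup J=1$. Yet with probability at least $1-\epsilon$, the iterates $\theta_t$ of (12) converge to a finite point at which $J\le1/2$.*

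The proof is in Appendix B.2. In the example, one feature fades as the actor advances. Its weight grows in compensation, and the normalization then makes the actor's steps summable. For $\sigma=\nu$, this includes the familiar rates $\alpha_t=t^{-2/3}$ and $\beta_t=t^{-1}$. Theorem 9 gives the remedy, which is to keep $\nu$ and choose a smaller $\sigma$.

## 7 Related Work

Tsitsiklis and Van Roy (1997) proved almost sure convergence of linear TD with independent features, and the inequality in (2) comes from their work. Wang and Zhang (2026) treat dependent features, and Xie et al. (2025) add convergence rates. Lee and Orabona (2025, 2026) and Kobeissi and Berthier (2026) obtain rates that do not involve the smallest eigenvalue of the feature covariance. All of these results concern fixed features.

Two-timescale stochastic approximation originates with Borkar (1997). Mahadevan et al. (2026) prove stability and convergence under Markovian noise when the fast ODE has a globally stable equilibrium that is Lipschitz in the slow variable. Yaji and Bhatnagar (2020) allow set-valued dynamics but assume bounded iterates. The examples of Theorem 8 fall outside both frameworks.

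Parameter drift and bursting under insufficient excitation are well known in adaptive control (Anderson, 1985; Sethares et al., 1986; Tsakalis, 1997). Our examples are instances of these phenomena. What we add is the exact thresholds and the matching almost sure upper bounds.

The closest result to Theorem 9 is that of Konda and Tsitsiklis (2003). For the average reward and a TD(1) critic, they prove $\liminf\|\nabla J\|=0$ when the features are linearly independent uniformly in $\theta$. Wang et al. (2024) give finite-sample bounds for compatible features with a projected critic and a positive definite Fisher matrix, and they suggest regularization otherwise. Naskar et al. (2026) avoid Fisher nondegeneracy for a modified natural policy gradient method, but require its regression matrix to be uniformly well conditioned on its range. Theorem 9 needs no condition of this kind, although it is only asymptotic.

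Several of our tools are borrowed. Lemma 5 is an elementary form of the smoothing property of semigroups generated by sectorial forms (Kato, 1966). Conditioning on a lagged past follows Bhandari et al. (2018) and Srikant and Ying (2019). The shifted variable $\vartheta_t$ resembles the one used for momentum methods (Ghadimi et al., 2015). The last step of Theorem 9 is in the spirit of Bertsekas and Tsitsiklis (2000).

## 8 Conclusion

Linear dependence is harmless for fixed features, but it changes the convergence theory once the features move. Timescale separation must then be measured against weights that can grow like $\sqrt{\tau_t}$. This yields four exact thresholds for linear TD and one for the normalized actor-critic.

Our results assume polynomial learning rates and bounded features, and the actor's guarantee is stationarity. We do not know whether the cap in (6) can be omitted from the first step onward, or whether the failure in Theorem 11 can occur with compatible features alone.

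## Appendix A. Proofs in Section 3

### A.1 Proof of Lemma 1

We may take $N_t=\tilde N_t$. Replace $G_t(N_t)$ by

$$\Delta_t\doteq G_{t-\ell_t}\big(N_t-\mathbb E[N_t|\mathcal F_{t-\ell_t}]\big).$$

Each term changes by $\tilde O(m^{\lambda-1/2})$. This is within the claimed bound, since $(n-m)/\sqrt m\le\sqrt{n-m}$.

Choose a deterministic $k$ such that $\|G_t\|=o(t^\lambda\log^kt)$ almost surely. Set $\Delta_t$ to zero whenever $\|G_{t-\ell_t}\|>t^\lambda\log^kt$. Almost surely this changes finitely many terms. We still have $\mathbb E[\Delta_t|\mathcal F_{t-\ell_t}]=0$, and now $\|\Delta_t\|\le B_m$ on $[m,2m]$ for a deterministic $B_m=\tilde O(m^\lambda)$.

Split $[m,n)$ into residue classes modulo $\ell_{2m}+1$. Within each class, the $\Delta_t$ are martingale differences. By the Azuma–Hoeffding inequality, a given coordinate of a class sum exceeds $B_m\sqrt{n-m}\log m$ in absolute value with probability at most $2e^{-(\log m)^2/2}$. These probabilities are summable over coordinates, classes, $n$ and $m$. Borel–Cantelli proves the bound. Summing it over dyadic blocks proves the last claim. ∎

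### A.2 Proof of Lemma 2

Here

$$N_t=\big(x_t(S_t)(\gamma x_t(S_{t+1})-x_t(S_t))^\top-A_t,\ \ r(S_t)x_t(S_t)-b_t\big),$$

which is bounded. Replacing $x_t$ by $x_{t-\ell_t}$ throughout, including in $A_t$ and $b_t$, changes $N_t$ by $O(\ell_t\alpha_t)$. Given $\mathcal F_{t-\ell_t}$, the law of $(S_t,S_{t+1})$ is within $Ce^{-c\ell_t}$ of $\eta$ in total variation. Hence $\|\mathbb E[N_t|\mathcal F_{t-\ell_t}]\|=\tilde O(\alpha_t)$, with deterministic constants. ∎

### A.3 Proof of Lemma 3

Let $U_t\doteq1+\|w_t\|^2$. By (4) and the concavity of the logarithm,

$$\log U_{t+1}-\log U_t\le\frac{C\alpha_t}{U_t}+\chi_t,\qquad\chi_t\doteq\frac{2\alpha_t\langle w_t,N_t\bar w_t\rangle+\|w_{t+1}-w_t\|^2}{U_t}.$$

The map $w\mapsto w\bar w^\top/(1+\|w\|^2)$ is bounded and has derivative $O(1/(1+\|w\|))$. By (4), $\alpha_tw_t\bar w_t^\top/U_t$ therefore has order $t^{-a}$. Lemma 1 and $\|w_{t+1}-w_t\|^2/U_t=\tilde O(\alpha_t^2)$ show that $\sum\chi_t$ converges.

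Put $\tilde U_t\doteq U_t\exp(-\sum_{k<t}\chi_k)$, so that $\tilde U_t\asymp U_t$. Then

$$\tilde U_{t+1}\le\tilde U_te^{C\alpha_t/U_t}\le\tilde U_t+C\alpha_t.$$

This gives $U_t=O(\tau_t)$.

Consequently, $\bar w_t$ has order $\sqrt{\tau_t}$. For $n\le2m$, Lemma 1 bounds the left side of (5) by

$$\tilde O(\alpha_m\sqrt{\tau_m})\sqrt{n-m}=\tilde O(m^{1/2-a})\sqrt{\tau_n-\tau_m}.$$

For larger $n$, add these bounds over the blocks $[2^jm,2^{j+1}m)\cap[m,n)$. The resulting series is geometric up to logarithms, which proves (5). ∎

### A.4 Proof of Lemma 4

*Part 1.* Lemma 3 gives $g_t\ge c\bar g_t$ and $g_t(1+\|w_t\|)\le C\bar g_t\sqrt{\tau_t}$. Admissibility gives $\bar g_t\ge1/(t+1)$, so $\sum g_t=\infty$. The gain (6) equals $(t+1)^{-\sigma}/\max\{(t+1)^{\nu-\sigma},\|w_t\|\}$, and this denominator is at least $(1+\|w_t\|)/2$. By (4), $g_{t+1}/g_t=1+\tilde O(\alpha_t)$ for both kinds of gain. The claimed order follows.

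*Part 2.* By Lemma 1, every partial sum within $[m,2m]$ is $\tilde O(\bar g_m\tau_m\sqrt m)$. This is $o(m\bar g_m)$ because $a>1/2$. Moreover, $m\bar g_m\le C\sum_{m/2\le k<m}g_k$. Sum over dyadic $m$ and use $\sum g_k=\infty$.

*Part 3.* If $g_t=\alpha_t$, put $\Phi_t(x)\doteq x$. Otherwise put

$$\Phi_t(x)\doteq\int_0^x\min\big\{(t+1)^{a-\nu},\,(t+1)^{a-\sigma}y^{-1/2}\big\}\,dy.$$

In both cases $\Phi_t$ is nonnegative, concave in $x$ and nonincreasing in $t$, and $\Phi_t'(\|w_t\|^2)=g_t/\alpha_t$. By (4),

$$\begin{aligned}\Phi_{t+1}(\|w_{t+1}\|^2)-\Phi_t(\|w_t\|^2)&\le\frac{g_t}{\alpha_t}\big(\|w_{t+1}\|^2-\|w_t\|^2\big)\\&\le g_t\Big(C-(1-\gamma)\|v_t\|^2+2\langle w_t,N_t\bar w_t\rangle+\tilde O(\alpha_t\tau_t)\Big).\end{aligned}$$

Sum over time. The left side is bounded below, and $\tilde O(\alpha_t\tau_t)\to0$. Part 2 applies to the noise, because $g_tw_t\bar w_t^\top$ has order $\bar g_t\tau_t$. ∎

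## Appendix B. Proofs in Section 6

### B.1 Proof of Lemma 10

*Regularity.* Since the score is bounded, the action distributions under $\theta$ and $\theta'$ differ by at most $C\|\theta-\theta'\|$ in total variation. The laws of $j$-step trajectories then differ by at most $C(j+1)\|\theta-\theta'\|$. Summing against $\gamma^j$ shows that $\eta_\theta$ is Lipschitz in total variation and that $q_\theta$ is Lipschitz in the supremum norm. Hence $A$, $b$ and $\nabla J=Db$ are bounded and Lipschitz. Condition (2) holds in $L_2(\eta_{\theta_t})$ with $X_tw=Z_tw=x_t^\top w$ and $q_t=q_{\theta_t}$.

*Stationary means.* Fix $\theta$ and $w$, and let $v=x_\theta^\top w$. In the two-sided stationary restart process, $Y_0\sim\eta_\theta$ and

$$z_t=\sum_{j\ge0}I_{t-j+1}\cdots I_t\,x_\theta(Y_{t-j}).$$

By stationarity, the mean critic direction is

$$\mathbb E\Big[x_\theta(Y_0)\sum_{j\ge0}I_1\cdots I_j\big(r(Y_j)+I_{j+1}v(Y_{j+1})-v(Y_j)\big)\Big].$$

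The terms in $v$ telescope, so this equals $\mathbb E_{\eta_\theta}[x_\theta(q_\theta-v)]=A(\theta)w+b(\theta)$. The mean actor direction is

$$\mathbb E_{\eta_\theta}[\psi_\theta v]=\nabla J(\theta)-D(A(\theta)w+b(\theta)).$$

Thus (3) and (13) hold with

$$\begin{aligned}N_t&=\big(z_t(I_{t+1}x_t(Y_{t+1})-x_t(Y_t))^\top-A(\theta_t),\ \ r(Y_t)z_t-b(\theta_t)\big),\\ M_t&=\psi_{\theta_t}(Y_t)x_t(Y_t)^\top+DA(\theta_t).\end{aligned}$$

Both have mean zero in the stationary process with a frozen parameter.

*Centering.* Let $\mathcal F_t$ be the history up to $Y_t$, and write $\ell=\ell_t$. Let $B_t$ be the event that a restart occurs in $(t-\ell,t]$. Its complement has probability $\gamma^\ell$, which is summable in $t$. So $N_t$ eventually agrees with $\tilde N_t\doteq\mathbf 1_{B_t}N_t$, and $\|\tilde N_t\|\le C\ell$.

The cap gives $\|\theta_{k+1}-\theta_k\|\le C\alpha_k$ with a deterministic constant. Condition on $\mathcal F_{t-\ell}$. Couple the trajectory with the stationary process at the parameter $\theta_{t-\ell}$, using the same restart indicators after time $t-\ell$. From the first such restart until time $t+1$, the two trajectories can be made to agree except with probability $O(\ell^2\alpha_t)$.

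When $B_t$ occurs and the trajectories agree, their noise matrices differ by $O(\ell^2\alpha_t)$. When $B_t$ occurs and they disagree, both matrices are $O(\ell)$. The complement of $B_t$ contributes $O(\ell\gamma^\ell)$ to the stationary mean. Hence $\|\mathbb E[\tilde N_t|\mathcal F_{t-\ell}]\|=\tilde O(\alpha_t)$, with deterministic constants. The same coupling applies to $M_t$. ∎

### B.2 Proof of Theorem 11

Since $\sigma>(1+a)/2$, there is $p>2$ with $(1-\sigma)p<1-a$. Choose an integer $m$ with $(m-1)p\ge2m$. The series $\sum_t(t+1)^{-(\sigma p-a)/(p-1)}$ converges. Hölder's inequality therefore gives, for every set $W$ of times,

$$\sum_{t\in W}\alpha_t\ge c\Big(\sum_{t\in W}(t+1)^{-\sigma}\Big)^p.\tag{14}$$

*The problem.* Let $\gamma=0$ and let $p_0$ be uniform on $\{1,2\}$, so the states are i.i.d. The actions are $\pm1$, and $\Lambda\ge1$ is a large constant.

- In state 1, the reward equals the action. Action $\pm1$ has probability $1/(1+e^{\mp\theta/\Lambda})$, and $\phi_\theta=0$.
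- In state 2, the reward is $1$. The policy is uniform, so $\psi_\theta=0$, and $\phi_\theta=\min\{|\theta|/\Lambda,1\}^m$.

Then $J(\theta)=\frac12+\frac12\tanh(\theta/(2\Lambda))$. Start from $\theta_0=-\Lambda$ and $w_0=0$.

The martingale $\sum_t\alpha_t(\mathbf 1\{S_t=2\}-\frac12)$ is bounded in $L_2$. So there is a constant $K$, independent of $\Lambda$, such that with probability at least $1-\epsilon$ every finite interval $W$ satisfies

$$\sum_{t\in W}\alpha_t\mathbf 1\{S_t=2\}\ge\tfrac12\sum_{t\in W}\alpha_t-K.\tag{15}$$

We work on this event. The constants below are deterministic and independent of $\Lambda$ and $j$.

*Monotonicity.* Put $y_t\doteq-\theta_t/\Lambda$, and consider the times before $y_t$ leaves $(0,1]$. In state 1, the score has the sign of the reward, and $|\psi|\in[1/(4\Lambda),1/\Lambda]$. The first weight changes by $\alpha_t|\psi|(1-|\psi|w_t^{(1)})$, so it stays in $[0,4\Lambda]$. Hence

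$$0\le y_t-y_{t+1}\le\frac{4(t+1)^{-\sigma}}{\Lambda^2\max\{1,w_t^{(2)}\}}.\tag{16}$$

The second weight changes by $\alpha_t\mathbf 1\{S_t=2\}\,y_t^m(1-y_t^mw_t^{(2)})$. Since $y_t$ is nonincreasing, induction shows that $y_t^mw_t^{(2)}\le1$ and that $w_t^{(2)}$ is nondecreasing.

*The barrier.* Let stage $j$ be the set $W_j$ of times with $y_t\in(2^{-j-1},2^{-j}]$. We claim that, for large $\Lambda$, each stage that is reached begins with

$$y_t\ge\tfrac34\,2^{-j},\qquad\max\{1,w_t^{(2)}\}\ge2^{m(j-1)-1}.\tag{17}$$

This holds for $j=0$. Suppose it holds for $j$ and that stage $j$ ends.

By (16), each step in this stage decreases $y_t$ by at most $C\Lambda^{-2}2^{-mj}(t+1)^{-\sigma}$. For large $\Lambda$ this is at most $2^{-j}/8$. So the process enters stage $j+1$, and it does so with $y_t\ge\frac34\,2^{-j-1}$.

The total decrease during stage $j$ is at least $2^{-j}/4$. Thus $\sum_{W_j}(t+1)^{-\sigma}\ge c\Lambda^22^{(m-1)j}$. By (14) and the choice of $m$,

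$$\sum_{t\in W_j}\alpha_t\ge c\Lambda^24^{mj}.$$

Suppose $w^{(2)}$ were below $2^{mj-1}$ when stage $j+1$ begins. Then $y_t^mw_t^{(2)}\le1/2$ throughout stage $j$. By (15), the increase of $w^{(2)}$ during that stage would be at least

$$2^{-m(j+1)-1}\big(c\Lambda^24^{mj}-K\big).$$

For large $\Lambda$ this exceeds $2^{mj}$ for every $j$, a contradiction. This proves (17) for $j+1$.

Hence $y_t>0$ for all $t$. The sequence $\theta_t$ is nondecreasing and converges to a point of $[-\Lambda,0]$, where $J\le1/2$ and $J'>0$. ∎
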